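# How Well Graph Spectral Signatures Separate a Signal from Its Negative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature of a graph spectral series determines a graph signal up to a constant shift of its spectrum. We show that this recovery is severely unstable for the uniform partition with linear interpolation, the configuration used in experiments. For large $n$, every graph on $n$ nodes carries a unit-norm signal whose entire signature lies within $\exp(-cn/\log n)$ of the signature of its negative. Rescaling or recombining features does not help. For every $\alpha<1$, there is a signal of fixed norm $\rho(\alpha)$ that no linear function of the first $\alpha n$ signature levels, bounded by one on the unit ball, separates from its negative by more than $\exp(-c_\alpha n/\log n)$. In contrast, $n-1$ levels give perfectly stable recovery. For $\alpha$ close to one, we prove that the order $n/\log n$ is optimal for signals and their negatives. With sample-and-hold interpolation, it is optimal over all pairs of signals.

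**Index Terms.** Graph signal processing, graph spectral series, signature, stability, lower bounds.

## I. Introduction

Ji et al. [1] recently proposed to interpolate the graph Fourier coefficients of a signal into a path and to use the signature of that path as a feature vector. Two theorems support the proposal. The signature determines a unit-norm signal up to at most one alternative [1, Theorem 1(a)]. Linear functions of truncated signatures approximate every continuous function on suitable compact sets [1, Theorem 2(b)]. Neither statement is quantitative, and robust inversion is left as future work. We ask how deep the truncation must be, and how accurately the features must be known.

Signature inversion has been studied through explicit algorithms [2], [3] and through algebraic identifiability [4]. Optimal polynomial rates are known for classes of smooth paths [5]. A graph spectral series has only $n$ parameters, while depth $\eta$ supplies $2^{\eta+1}-1$ features. One might therefore hope that a depth far below $n$ suffices for stable recovery.

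To our knowledge, the strongest earlier obstruction on a regular grid comes from Dudík and Schulman [6]. They construct distinct binary words of length $n$ with equal subsequence counts up to length $\exp(c\sqrt{\log n})$. These words give paths whose signatures agree to that depth, and the bound remains the best known [7]. On an irregular grid, the dynamical decoupling theorem of Uhrig [8] and Yang and Liu [9] gives much more. In signature language, a certain zigzag with $m$ segments and Chebyshev breakpoints agrees with its negative through depth $m-1$. That identity depends on the location of the breakpoints. We work on the uniform grid and obtain near-agreement up to depth $(1-\varepsilon)n$.

Our example is a rapidly alternating spectrum with a slowly varying analytic envelope. That analyticity makes averaging exponentially accurate is a classical idea [10]. The envelope is borrowed from the double exponential quadrature of Takahasi and Mori [11], whose optimality Sugihara [12] proved within classes of analytic functions. Two further issues arise here. The upper bound must cover all linear combinations of signature coordinates, however large their coefficients. The matching lower bound must cover signals that are not assumed to be smooth.

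Section II fixes the setting. Section III states the instability results, and Section IV their optimality. Section V concludes, and the appendices contain the proofs.

Our *main contributions*, all for the uniform partition, are as follows.

- We construct a signal that every bounded linear function of the depth-$\alpha n$ signature separates from its negative by at most $\exp(-c_\alpha n/\log n)$. Its norm is one for small $\alpha$, and is a constant depending on $\alpha$ for every $\alpha<1$.
- We prove that the order $n/\log n$ cannot be improved when $\alpha$ is close to one. This holds for pairs $\pm\mathbf z$ under linear interpolation, and for all pairs under sample-and-hold interpolation.
- We show that approximating linear functions on the unit ball to a fixed error below one requires depth $n-O(\sqrt n)$.

*Scope of the work.* The results are worst-case and asymptotic, and the constants are not optimized. They make no prediction about the datasets of [1]. They concern stability rather than exact equality of signatures, so they do not improve the bound of [6] for binary words.

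## II. Preliminaries

### A. Graph spectral series and its signature

Fix a graph on $n$ nodes and an ordered orthonormal eigenbasis of its shift operator. The graph Fourier transform is an isometry, so we identify a signal with its spectrum $\mathbf z=(z_0,\dots,z_{n-1})$. All results therefore hold for every graph.

Let $f_{\mathbf z}$ be the piecewise linear function on $[0,1]$ with $f_{\mathbf z}(j/(n-1))=z_j$. For a word $J$, let $s^J(\mathbf z)$ be the corresponding iterated integral of the path $(t,f_{\mathbf z}(t))$. By Chen's identity, the signature is the ordered product of tensor exponentials

$$
S(\mathbf z)=\prod_{j=0}^{n-2}\exp\Big(\frac{\mathsf e_0}{n-1}+(z_{j+1}-z_j)\,\mathsf e_1\Big). \tag{1}
$$

Adding a constant to $\mathbf z$ does not change (1). We remove this ambiguity by considering only signals with $z_0=0$, and we set

$$
\mathcal B=\{\mathbf z\in\mathbb R^n: z_0=0,\ \|\mathbf z\|\le1\},
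$$

where $\|\cdot\|$ is the Euclidean norm. For the Laplacian of a connected graph, $z_0=0$ means that the signal has mean zero. The signature is injective on $\mathcal B$, and $\mathcal B$ satisfies the hypothesis of [1, Theorem 2(b)].

We also consider *sample-and-hold interpolation*, in which the path moves horizontally across each cell and then vertically to the next value. Each factor in (1) is then replaced by $\exp(\mathsf e_0/(n-1))\exp((z_{j+1}-z_j)\mathsf e_1)$. This scheme is common in signature methods [13], although it lies outside the class defined in [1]. Interpolation is linear unless stated otherwise.

### B. Readouts and separation

Deep signature coordinates are factorially small, so a meaningful instability result should not depend on how they are scaled.

**Definition 1.** A *readout of depth $\eta$* is a linear combination of the functions $s^J$ with $|J|\le\eta$. Let $\mathcal R_\eta$ be the space of such readouts. The *separation* of $\mathbf z,\mathbf z'\in\mathcal B$ is

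$$
d_\eta(\mathbf z,\mathbf z')=\sup\Big\{|F(\mathbf z)-F(\mathbf z')| : F\in\mathcal R_\eta,\ \sup_{\mathcal B}|F|\le1\Big\}.
$$

No restriction is placed on the coefficients of $F$. Let $T$ denote the shift $(T\mathbf u)_j=u_{j-1}$.

**Lemma 1.** *The following hold for both interpolations.*

(a) *Every $F\in\mathcal R_\eta$ is a polynomial in $\mathbf z$ of degree at most $\eta$.*

(b) *Let $\mathbf u$ be a real or complex vector. Suppose $T^i\mathbf u$ is supported in $\{1,\dots,n-2\}$ for all $i$ in an interval of integers. On that interval, $i\mapsto F(T^i\mathbf u)$ is a polynomial of degree at most $\eta$.*

(c) *$\mathcal R_\eta$ contains $\sum_jP(j)z_j$ for every polynomial $P$ of degree at most $\eta-2$, and $\mathcal R_{n-1}$ contains every linear function of $\mathbf z$.*

(d) *$\mathcal R_\eta$ contains $\int f_{\mathbf z}(t)^rP(t)\,dt$ whenever $r+\deg P<\eta$.*

By (c), depth $n-1$ is perfectly stable:

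$$
d_{n-1}(\mathbf z,\mathbf z')\ge\|\mathbf z-\mathbf z'\|. \tag{2}
$$

## III. The limits of recoverability and linear approximation

Our main result shows that (2) fails badly at every fixed fraction of this depth.

**Theorem 1 (Instability).** *There is an absolute constant $c_0>0$ with the following property, for both interpolations. Let $\alpha\in(0,1)$ and $\rho\in(0,1]$ satisfy $\alpha\rho\le c_0(1-\alpha)^2$. For every $n\ge n_0(\alpha)$, there is $\mathbf z\in\mathcal B$ with $\|\mathbf z\|=\rho$ such that*

$$
d_\eta(\mathbf z,-\mathbf z)\le\exp\Big(-\frac{(1-\alpha)^2\,n}{700\log n}\Big)\qquad\text{for all }\eta\le\alpha n .
$$

**Corollary 1 (The entire signature).** *There are absolute constants $c,C>0$ such that, for large $n$, some unit-norm $\mathbf z\in\mathcal B$ satisfies*

$$
\sum_J|s^J(\mathbf z)-s^J(-\mathbf z)|\le e^{-cn/\log n},
$$

*where the sum is over words of all lengths. Conversely, all $\mathbf z,\mathbf z'\in\mathcal B$ satisfy*

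$$
\max_J|s^J(\mathbf z)-s^J(\mathbf z')|\ge e^{-Cn\log n}\|\mathbf z-\mathbf z'\|.
$$

**Proposition 1 (Linear approximation).** *For $\eta\le n-4$, there is a unit vector $\mathbf v$ such that every $F\in\mathcal R_\eta$ satisfies*

$$
\sup_{\mathbf z\in\mathcal B}|\langle\mathbf v,\mathbf z\rangle-F(\mathbf z)|\ge1-\frac{\pi^2(\eta+1)}{8(n-\eta-2)^2}.
$$

*Intuitions and implications.* Theorem 1 also constrains nonlinear decoders. Take any family of readouts of depth at most $\alpha n$, each scaled to be bounded by one on $\mathcal B$. Perturbing their values by $d_\eta(\mathbf z,-\mathbf z)/2$ makes $\mathbf z$ and $-\mathbf z$ produce the same observation. Every decoder then errs by at least $\rho$ on one of them. Avoiding this error requires $\Omega_\alpha(n/\log n)$ correct bits in the features. By Corollary 1, using all levels of the unscaled signature does not remove this requirement.

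Proposition 1 limits [1, Theorem 2(b)] for the simplest targets. The zero readout has error at most one. If $(n-\eta)/\sqrt n\to\infty$, then the $2^{\eta+1}-1$ signature features do asymptotically no better. At depth $n-1$, the error is zero.

**Remark 1.** Absolute spectral series have the same instability. The signal in Corollary 1 has $\kappa=\max_j|z_j|=O(n^{-1/2})$. The spectra $\kappa\mathbf 1\pm\mathbf z$ are nonnegative, have bounded norm, and have the same signatures as $\pm\mathbf z$.

## IV. Optimality of the rate

### A. The intuitive picture

The example has the form $z_j=(-1)^jA(j)$, where $A$ varies slowly. Shifting it by one index nearly reverses its sign. By Lemma 1(b), however, a readout responds to shifts as a polynomial, and a bounded polynomial of moderate degree cannot alternate at every step. If $A$ is bounded and analytic in a strip of width $L$, the alternating part of the response is at most $e^{-cL}$.

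The envelope must also become negligible at both ends of the spectrum. A bounded analytic function in the strip can decay double exponentially, and no faster. Reaching size $e^{-L}$ therefore takes about $L\log L$ indices, which gives $L\asymp n/\log n$.

To prove optimality, we show that every signal with a small separation has this form. Linear readouts force an alternating spectrum with a bandlimited envelope. Nonlinear readouts, of degree up to order $\sqrt n$, then limit the growth of that envelope in a strip.

### B. The optimality theorem

**Theorem 2 (Optimality).** *There is an absolute constant $\alpha_0<1$ such that the following hold for all large $n$ and all $\eta\ge\alpha_0n$.*

(a) *For linear interpolation, every $\mathbf z\in\mathcal B$ with $\|\mathbf z\|\ge1/n$ satisfies $d_\eta(\mathbf z,-\mathbf z)\ge e^{-400n/\log n}$.*

(b) *For sample-and-hold interpolation, all $\mathbf z,\mathbf z'\in\mathcal B$ with $\|\mathbf z-\mathbf z'\|\ge1/n$ satisfy $d_\eta(\mathbf z,\mathbf z')\ge e^{-400n/\log n}$.*

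Fix $\alpha\in(\alpha_0,1)$ and a value of $\rho$ allowed by Theorem 1. Together, the two theorems give

$$
\min_{\mathbf z\in\mathcal B,\ \|\mathbf z\|=\rho}d_{\lfloor\alpha n\rfloor}(\mathbf z,-\mathbf z)=\exp\big(-\Theta_\alpha(n/\log n)\big).
$$

For sample-and-hold interpolation, the same holds for the minimum over all pairs at distance at least $2\rho$.

## V. Conclusions

On the uniform partition, the depth needed for stable recovery of all signals is $(1-o(1))n$. At every fixed fraction of that depth, well-separated signals can have features that agree to $\Omega(n/\log n)$ bits. For fractions close to one, we have shown that this order is exact for distinguishing a signal from its negative.

*Future work.* Three questions remain open here.

- Does Theorem 2(a) extend to arbitrary pairs, and to every fixed fraction $\alpha>0$?
- The two exponents in Corollary 1 differ by a factor of order $\log^2n$. What is the true order?
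- Lemma 1(b) uses equal spacing. Can an irregular partition give stable recovery at depth $o(n)$?

## Appendix A. Proofs of readout properties

**Proof of Lemma 1.** Part (a) follows from (1), which also defines $S$ for complex vectors.

For (b), a cell with both endpoint values zero contributes the factor $\exp(\mathsf e_0/(n-1))$. Each shift moves one such factor from the right end of (1) to the left end. Taking $0$ to lie in the interval, we get

$$
S(T^i\mathbf u)=\exp\Big(\frac{i\,\mathsf e_0}{n-1}\Big)\,S(\mathbf u)\,\exp\Big(-\frac{i\,\mathsf e_0}{n-1}\Big).
$$

A coordinate of length at most $\eta$ therefore has degree at most $\eta$ in $i$.

For (c), $\mathcal R_\eta$ contains $\int t^k\,df_{\mathbf z}$ for $k<\eta$. This integral equals $\sum_{j=0}^{n-2}R_k(j)(z_{j+1}-z_j)$ for a polynomial $R_k$ of degree exactly $k$. Hence $\mathcal R_\eta$ contains this sum with any polynomial $R$ of degree below $\eta$ in place of $R_k$. The choice $R(j)=\sum_{i=j+1}^{n-1}P(i)$ gives $\sum_jP(j)z_j$. If $\eta=n-1$, the $n-1$ values of $R$ are arbitrary.

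For (d), the shuffle identity expresses $f_{\mathbf z}(t)^rP(t)$ through running signature coordinates of length at most $r+\deg P$. Integration against $dt$ adds one letter. ∎

**Proof of Proposition 1.** Put $w=n-\eta-3$. Let $\mathbf u$ be the unit vector supported on $\{1,\dots,w\}$ with $u_j$ proportional to $(-1)^j\sin(\pi j/(w+1))$. Set $c_i=(-1)^i2^{-\eta-1}\binom{\eta+1}{i}$ for $0\le i\le\eta+1$. Then $\sum|c_i|=1$, and Lemma 1(b) gives $\sum c_iF(T^i\mathbf u)=0$.

Let $\mathbf y=\sum c_iT^i\mathbf u=((1-T)/2)^{\eta+1}\mathbf u$ and $\mathbf v=\mathbf y/\|\mathbf y\|$. Then

$$
\|\mathbf y\|=\sum_i c_i\big(\langle\mathbf v,T^i\mathbf u\rangle-F(T^i\mathbf u)\big),
$$

so the approximation error is at least $\|\mathbf y\|$. We have $\langle\mathbf u,T\mathbf u\rangle=-\cos(\pi/(w+1))$. Parseval's identity and Jensen's inequality give

$$
\|\mathbf y\|\ge\Big\|\frac{1-T}{2}\mathbf u\Big\|^{\eta+1}=\cos^{\eta+1}\frac{\pi}{2(w+1)}\ge1-\frac{\pi^2(\eta+1)}{8(w+1)^2}. \qquad∎
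$$

## Appendix B. Proofs of the instability results

We need two polynomial inequalities. The first is a consequence of Lundin's formula for the ball [14]. The second is a discrete Bernstein inequality, related to the estimates of Rakhmanov [15]. We prove both directly. Write $\mathbf w\cdot\mathbf w=\sum w_j^2$ and $\operatorname{sinc}\zeta=\sin(\pi\zeta)/(\pi\zeta)$.

**Lemma 2.** *Let $F$ be a polynomial of degree at most $\eta$ with $|F|\le1$ on the real unit ball. For every complex vector $\mathbf w$ and real $p\le1$,*

$$
|F(\mathbf w)|\le\exp\big(\eta\|\operatorname{Im}\mathbf w\|+\eta|\mathbf w\cdot\mathbf w-p|^{1/2}\big).
$$

*Proof.* Append a coordinate $w_*$ with $w_*^2=1-\mathbf w\cdot\mathbf w$, and let $F$ ignore it. We have

$$
|\operatorname{Im}w_*|^2=\tfrac12\big(|w_*^2|-\operatorname{Re}w_*^2\big)\le|\mathbf w\cdot\mathbf w-p|.
$$

The squares of the coordinates of the extended vector sum to one. It therefore equals $\cos(is)\mathbf a+\sin(is)\mathbf b$, where $\mathbf a,\mathbf b$ are real and orthonormal and $\sinh s$ is the norm of its imaginary part. The function $F(\mathbf a\cos t+\mathbf b\sin t)$ is a trigonometric polynomial of degree at most $\eta$, bounded by one for real $t$. Its modulus at $t=is$ is at most $e^{\eta s}\le e^{\eta\sinh s}$. ∎

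In particular, $|F|\le e^{4\eta}$ on the complex ball of radius two. The Schwarz lemma then gives

$$
|F(\mathbf z+\mathbf e)-F(\mathbf z)|\le2e^{4\eta}\|\mathbf e\|\qquad(\|\mathbf z\|,\|\mathbf e\|\le1). \tag{3}
$$

**Lemma 3.** *Let $0\le D\le N$ be integers. Let $P$ be a complex polynomial of degree at most $2N-D$ with $|P(k)|\le1$ for all integers $|k|\le N$. For $|\zeta|\le N/2$,*

$$
|P(\zeta)|\le(2N+1)\exp\big((\pi-D/N)|\operatorname{Im}\zeta|+3|\zeta|^2/N\big).
$$

*Proof.* By conjugation, assume $v=\operatorname{Im}\zeta\ge0$. Put $Q(\zeta)=(1-i\zeta/N)^D$, and interpolate $PQ$ at the integers $|k|\le N$. By the product formula for the sine, the Lagrange basis satisfies

$$
|\ell_k(\zeta)|=\frac{(N!)^2}{(N+k)!\,(N-k)!}\,|\operatorname{sinc}(\zeta-k)|\prod_{j>N}\Big|1-\frac{\zeta^2}{j^2}\Big|^{-1}\le e^{-k^2/(2N)}\,e^{\pi v}\,e^{2|\zeta|^2/N}.
$$

Moreover, $|Q(k)|\le e^{k^2/(2N)}$ and $|Q(\zeta)|\ge(1+v/N)^D\ge e^{Dv/N-|\zeta|^2/N}$. Sum the interpolation formula and divide by $|Q(\zeta)|$. ∎

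**Proof of Theorem 1.** Put $\varepsilon=1-\alpha$, $m=\lfloor(n-1)/2\rfloor$, and

$$
W=\lfloor\varepsilon n/20\rfloor,\qquad L=\frac{W}{4\log n},\qquad N=m-3W-1,\qquad D=\lceil\varepsilon N/2\rceil .
$$

For large $n$, we have $D\le N$ and $2N-D\ge n-0.55\varepsilon n-5\ge\alpha n$. Relabel the spectral indices so that $m$ becomes $0$. A vector supported on $|j|\le3W$ then satisfies the hypothesis of Lemma 1(b) for $|i|\le N$.

*Step 1. The envelope.* Let $\psi(\zeta)$ be the multiple of $\exp(-\cosh(\zeta/2L))$ with integral one on $\mathbb R$. Let $\tau(s)=\max(0,1-|s|/W)$, and define the entire function

$$
A(\zeta)=\int\psi(\zeta-s)\tau(s)\,ds .
$$

Since $\cos1>1/2$, we have $|\psi(x+iv)|\le CL^{-1}\exp(-\tfrac12\cosh(x/2L))$ for $|v|\le2L$. On this strip, it follows that $|A|\le C$ and $|A'|\le C/W$, with $C$ absolute. Also $\cosh(W/2L)\ge n^2/2$, so for large $n$,

$$
\sum_{j:\,|j-\operatorname{Re}\theta|\ge2W}|A(j-\theta)|\le e^{-n^2/5}\qquad(|\operatorname{Im}\theta|\le2L). \tag{4}
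$$

On the real axis, $|A-\tau|=O(L/W)=o(1)$. Hence $\sum_{|j|\le3W}A(j)^2\ge W/2$.

Define $\mathbf u(\theta)$ by

$$
u(\theta)_j=\lambda(-1)^jA(j-\theta)\qquad(|j|\le3W),
$$

with all other entries zero. Choose $\lambda>0$ so that $\mathbf z=\mathbf u(0)$ has norm $\rho$. Then $\lambda\le\rho\sqrt{2/W}$.

*Step 2. Complex translates.* Let $|\operatorname{Re}\theta|\le W$ and $|\operatorname{Im}\theta|\le L$. The bound on $A'$ gives an absolute constant $C_1$ with

$$
\|\operatorname{Im}\mathbf u(\theta)\|\le C_1\rho\,|\operatorname{Im}\theta|/W .
$$

The function $\sum_{j\in\mathbb Z}A(j-\theta)^2$ is analytic, $1$-periodic, and $O(W)$ for $|\operatorname{Im}\theta|\le2L$. Its $k$th Fourier coefficient is therefore $O(We^{-4\pi|k|L})$. Together with (4), this yields

$$
|\mathbf u(\theta)\cdot\mathbf u(\theta)-\rho^2|=O(e^{-2\pi L}).
$$

Fix $F\in\mathcal R_\eta$ with $|F|\le1$ on $\mathcal B$, and put $H(i,\theta)=F(T^i\mathbf u(\theta))$. Take $c_0=1/(84C_1)$, so that $\eta C_1\rho/W\le\varepsilon/4$ for large $n$. Lemma 2 gives

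$$
|H(i,\theta)|\le\exp\big(1+\tfrac{\varepsilon}{4}|\operatorname{Im}\theta|\big)\qquad(i\in\mathbb Z,\ |i|\le N).
$$

*Step 3. An analytic function that alternates.* By Lemma 1(b), $H$ extends to a polynomial of degree at most $2N-D$ in its first argument. Its coefficients are entire in $\theta$. Define

$$
g(\theta)=H(-\theta,\theta),\qquad\delta=\varepsilon/4 .
$$

Apply Lemma 3, using $D/N\ge\varepsilon/2$ and $L^2/N+\log n=o(L)$. We obtain

$$
|g(\theta)|\le\exp\big((\pi-\delta)|\operatorname{Im}\theta|+o(L)\big)\qquad(|\theta|\le3L,\ |\operatorname{Im}\theta|\le L), \tag{5}
$$

uniformly in $F$ and $\rho$.

For an integer $|k|\le W$, the vectors $T^{-k}\mathbf u(k)$ and $(-1)^k\mathbf z$ differ only at indices $|j|>2W$. By (4), their distance is at most $e^{-n^2/5}$. Write $F(\pm\mathbf z)=p\pm q$, where $|p|\le1$. Then (3) gives

$$
g(k)=p+(-1)^kq+O(e^{-n^2/6}). \tag{6}
$$

*Step 4. A contour integral.* Choose $K\in[L,L+1)$ with $K-\tfrac12\in\mathbb Z$. Put $\omega(\theta)=e^{-\delta\theta^2/(2L)}$, and integrate around the rectangle $|\operatorname{Re}\theta|\le K$, $|\operatorname{Im}\theta|\le L$:

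$$
\sum_{|k|<K}(-1)^k(g(k)-p)\,\omega(k)=\frac1{2i}\oint\frac{(g(\theta)-p)\,\omega(\theta)}{\sin\pi\theta}\,d\theta .
$$

At a point $\theta=x+iv$ of the contour, $|\sin\pi\theta|\ge e^{\pi|v|}/3$. By (5), the integrand has modulus at most

$$
\exp\Big(-\delta|v|+\frac{\delta(v^2-x^2)}{2L}+o(L)\Big)\le e^{-\delta L/2+o(L)},
$$

because either $|v|=L$ or $|x|\ge L$.

By (6), the left side equals $q\sum_{|k|<K}\omega(k)+O(ne^{-n^2/6})$, and this sum is at least one. Thus $2|q|\le e^{-\delta L/2+o(L)}$. Finally,

$$
\frac{\delta L}{2}=(1+o(1))\frac{\varepsilon^2n}{640\log n},
$$

which proves the theorem. ∎

**Proof of Corollary 1.** Fix $\alpha>0$ with $\alpha\le c_0(1-\alpha)^2$. Apply Theorem 1 with $\rho=1$ and $\eta=\lfloor\alpha n\rfloor$. Every path arising from $\mathcal B$ has $\ell^1$ length at most $V=1+2\sqrt n$, so $\sum_{|J|=k}|s^J|\le V^k/k!$ on $\mathcal B$. Every readout $\sum_{|J|\le\eta}\pm s^J$ is therefore bounded by $e^V$. Choosing the signs appropriately gives

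$$
\sum_J|s^J(\mathbf z)-s^J(-\mathbf z)|\le e^Vd_\eta(\mathbf z,-\mathbf z)+2\sum_{k>\eta}\frac{V^k}{k!}.
$$

The last term is at most $e^{-n}$ for large $n$, which proves the first claim.

For the converse, let $Q_k$ be the polynomial of degree below $n$ with $Q_k(j/(n-1))=\min(j,k)/(n-1)$ for $0\le j<n$. Then $z_k=\int Q_k'\,df_{\mathbf z}$. By Lagrange's formula, the coefficients of $Q_k'$ are $e^{O(n)}$. Each $\int t^l\,df_{\mathbf z}$ is $l!$ times a signature coordinate. Hence $z_k$ is a linear combination of signature coordinates whose coefficients have total modulus $e^{O(n\log n)}$. ∎

## Appendix C. Proof of the optimality theorem

Rescale time to $[0,n-1]$, which leaves $\mathcal R_\eta$ unchanged. Set

$$
\beta=\frac1{100},\qquad Y=\frac{10n}{\log n},\qquad\Lambda=40Y .
$$

Throughout, $n$ is sufficiently large, and $\widehat G(\nu)=\int G(t)e^{-i\nu t}dt$. Vectors in $\mathbb R^n$ are extended by zero to $\mathbb Z$.

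An *envelope* of $\mathbf y\in\mathbb R^n$ is an entire function $A$, real on $\mathbb R$, with spectrum in $[-\beta,\beta]$, such that

$$
\|A\|_{L^2(\mathbb R)}\le\|\mathbf y\|,\qquad\big\|\big(A(j)-(-1)^jy_j\big)_{j\in\mathbb Z}\big\|\le2e^{-\Lambda}.
$$

Write $M(v)=\sup_x|A(x+iv)|$. We use the following standard facts [16]. The function $\log M$ is even, convex and $\beta$-Lipschitz, and $M(0)\le\|A\|_{L^2}$. Bernstein's inequality gives $|A'(x+iv)|\le\beta M(v)$.

**Lemma 4.** *There is an absolute constant $\alpha_1<1$ with the following property. Suppose $\|\mathbf y\|\le2$, and the orthogonal projection of $\mathbf y$ onto the polynomial sequences of degree below $k=\lceil\alpha_1n\rceil$ has norm at most $e^{-\Lambda}$. Then $\mathbf y$ has an envelope.*

*Proof.* Write $\mathbf y=\mathbf y'+\mathbf y''$, where $\mathbf y'$ is the projection. The first $k$ moments of $\mathbf y''$ vanish, so

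$$
\sum_jy_j''w^j=(1-w)^kq(w),\qquad\deg q<n-k .
$$

On the arc $w=-e^{i\nu}$, $|\nu|\le\beta/2$, we have $|q|\le2\sqrt n\,(2\cos(\beta/4))^{-k}$. By the Bernstein–Walsh inequality, the maximum of $|q|$ on the unit circle is at most $C_2^{\deg q}$ times its maximum on this arc, where $C_2$ depends only on $\beta$. For $\beta\le|\nu|\le\pi$, it follows that

$$
\Big|\sum_j(-1)^jy_j''e^{-i\nu j}\Big|\le2\sqrt n\,C_2^{\,n-k}\Big(\frac{\cos(\beta/2)}{\cos(\beta/4)}\Big)^k .
$$

If $\alpha_1$ is close enough to one, the right side is $e^{-\Omega(n)}\le e^{-\Lambda}$. Define $\widehat A$ to be the restriction of $\sum_j(-1)^jy_je^{-i\nu j}$ to $[-\beta,\beta]$. Parseval's identity gives both required bounds. ∎

**Lemma 5.** *Let $A$ be an envelope of $\mathbf y$, where $1/n\le\|\mathbf y\|\le2$.*

(a) *For $|v|\le2Y$, the supremum and $L^2$ norms of $A(x+iv)$ over $x\notin(-n,2n)$ are at most $e^{-\Lambda/2}$.*

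(b) *$M(Y)>e^{Y/\sqrt n}$.*

*Proof.* (a) For fixed $\zeta$, the function $w\mapsto A(w)\operatorname{sinc}((\zeta-w)/2n)^n$ is square integrable and has bandwidth at most $\beta+\pi/2<\pi$. Shannon's sampling formula at $w=\zeta$ gives

$$
A(\zeta)=\sum_jA(j)\,\Phi(\zeta-j),\qquad\Phi(w)=\operatorname{sinc}(w)\operatorname{sinc}(w/2n)^n .
$$

We have

$$
|\Phi(x+iv)|\le e^{5|v|}\min\Big(1,\frac{2n}{\pi|x|}\Big)^n .
$$

Split $A(j)$ into $(-1)^jy_j$ and the error sequence. By Schur's test, the error contributes $O(ne^{10Y-\Lambda})$ to either norm. For $x\notin(-n,2n)$ and $0\le j<n$, we have $|x-j|\ge n$. The first part therefore contributes at most $n^{O(1)}e^{10Y}(2/\pi)^n$. Since $10Y=\Lambda/4$, claim (a) follows.

(b) Suppose $M(Y)\le e^{Y/\sqrt n}$. By (a), the harmonic function

$$
\frac{Y}{\sqrt n}-\frac\Lambda2\cos\frac{\pi v}{2Y}\cdot\frac{\cosh(\pi(x-n/2)/2Y)}{\cosh(3\pi n/4Y)}
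$$

dominates $\log|A(x+iv)|$ on the boundary of $[-n,2n]\times[-Y,Y]$. By subharmonicity, it also dominates inside. On the real segment, this gives

$$
\log|A(x)|\le Yn^{-1/2}-20Yn^{-3\pi/40}\le-\sqrt n .
$$

However, some $0\le j<n$ has $|A(j)|\ge n^{-3/2}-2e^{-\Lambda}$, a contradiction. ∎

Fix $\alpha_0$ with $\max(\alpha_1,3/4)<\alpha_0<1$. In both parts of Theorem 2, we assume that the separation is below $e^{-\Lambda}$ and contradict Lemma 5(b).

**Proof of Theorem 2(a).** By Lemma 1(c), $\sum P(j)z_j$ is a readout for $\deg P\le\eta-2$. It is odd in $\mathbf z$ and bounded on $\mathcal B$ by $\|(P(j))_j\|$. Hence Lemma 4 applies to $\mathbf y=\mathbf z$ and gives an envelope $A$ with $M(0)\le1$.

*Step 1. Odd powers have a spectral gap.* Let $\tilde f$ be the linear interpolation on $\mathbb R$ of the values $(-1)^jA(j)$. We claim that, for odd $r$ with $3\le r\le\pi\sqrt n$,

$$
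U(\xi):=\int_{\mathbb R}\tilde f(t)^re^{-i\xi t}dt\quad\text{satisfies}\quad|U(\xi)|\le e^{-\Lambda/2}\qquad(|\xi|\le\tfrac14). \tag{7}
$$

Let $P$ be the Taylor polynomial of $e^{-i\xi t}$ about $(n-1)/2$, of degree below $\lceil n/2\rceil$. Its error on $[0,n-1]$ is at most $(e/4)^{n/2}$. By Lemma 1(d), the real and imaginary parts of $\int f_{\mathbf z}^rP\,dt$ are readouts. They are odd in $\mathbf z$ and bounded by $2n$ on $\mathcal B$. Therefore

$$
\int_0^{n-1}f_{\mathbf z}(t)^re^{-i\xi t}dt=O(ne^{-\Lambda}).
$$

Since $z_{n-1}$ is also an odd readout, $|z_{n-1}|\le e^{-\Lambda}$. Extending $f_{\mathbf z}$ by zero gives $\|\tilde f-f_{\mathbf z}\|_{L^2}\le3e^{-\Lambda}$. Both functions have supremum and $L^2$ norms at most one, so $\|\tilde f^r-f_{\mathbf z}^r\|_{L^1}\le6re^{-\Lambda}$. This proves (7).

*Step 2. Choice of a height and a power.* Put $\varphi=\log M$. By Lemma 5(b), convexity and $\varphi(0)\le0$, we have $M\ge1$ on $[Y,2Y]$, and the slopes of $\varphi$ there lie in $[n^{-1/2},\beta]$.

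Divide $[Y,2Y]$ into $\lceil100\log n\rceil$ equal intervals. The slope is nondecreasing and cannot grow by a factor of $1.01$ on every interval. Hence on one of them, say $[v_0-h,v_0+h]$, all slopes lie in $[s,1.01s]$ for some $s\in[n^{-1/2},\beta]$. Here $h\ge n/\log^3n$.

Choose an odd integer $r$ with $rs\in[\pi-0.2,\pi-0.18]$. Then $3\le r\le\pi\sqrt n$ and $1.01rs\le\pi-0.15$. Writing $M_0=M(v_0)$, we obtain

$$
M(v_0-h)^r\le M_0^re^{-(\pi-0.2)h},\qquad M(v_0+h)^r\le M_0^re^{(\pi-0.15)h}. \tag{8}
$$

*Step 3. Poisson summation.* For $0\le u\le1$ and odd $k$, define

$$
B_u(\zeta)=(1-u)A(\zeta-u)-uA(\zeta+1-u),\qquad\Gamma_k(\zeta)=\int_0^1e^{i\pi ku}B_u(\zeta)^r\,du .
$$

Then $\tilde f(j+u)=(-1)^jB_u(j+u)$. The function $B_u^r$ is integrable and bandlimited. Since $r$ is odd, Poisson summation in $j$, followed by integration in $u$, gives

$$
U(\xi)=\sum_{k\text{ odd}}\widehat\Gamma_k(\xi+k\pi). \tag{9}
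$$

For $v\in[Y,2Y]$, Lemma 5(a) gives $\|A(\cdot\pm iv)\|_{L^2}^2\le4nM(v)^2$. Thus $\|\Gamma_k(\cdot\pm iv)\|_{L^1}\le4nM(v)^r$. Shifting the contour in the Fourier integral yields

$$
|\widehat\Gamma_k(\nu)|\le4nM(v)^re^{-|\nu|v}\qquad(Y\le v\le2Y). \tag{10}
$$

*Step 4. An upper bound on $\Gamma_1$.* Fourier inversion gives

$$
|\Gamma_1(x-iv_0)|\le\int|\widehat\Gamma_1(\nu)|\,e^{\nu v_0}\,d\nu .
$$

We split the integral into three ranges.

- For $\nu\le\pi-0.25$, use (10) with $v=v_0-h$. The integrand is at most $4nM(v_0-h)^re^{\nu h}$. By (8), this range contributes at most $4nM_0^re^{-h/20}$.
- For $\nu\ge\pi-0.1$, use $v=v_0+h$. The integrand is at most $4nM(v_0+h)^re^{-\nu h}$, and (8) gives the same bound.
- For $\pi-0.25\le\nu\le\pi-0.1$, put $\xi=\nu-\pi$ in (9). Every term with $k\ne1$ has frequency at least $\pi+0.1$ in modulus. By (7), and by (10) with $v=v_0$, the integrand is at most $e^{2\pi Y-\Lambda/2}+O(nM_0^re^{-v_0/5})$.

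Since $M_0\ge1$ and $\Lambda=40Y$, we conclude that

$$
|\Gamma_1(x-iv_0)|=O(ne^{-h/20})\,M_0^r\qquad\text{for all real }x. \tag{11}
$$

*Step 5. A lower bound on $\Gamma_1$.* The function $A$ tends to zero along the line $\operatorname{Im}\zeta=-v_0$, so some $\zeta_0$ on this line has $|A(\zeta_0)|=M_0$. Put $b(u)=B_u(\zeta_0)/A(\zeta_0)$. Bernstein's inequality gives

$$
|b(u)-(1-2u)|\le2\beta u(1-u).
$$

Let $u'=\min(u,1-u)$. Both $|b(u)|$ and $|1-2u|$ are at most $1-u'$. Hence

$$
\int_0^1|b(u)^r-(1-2u)^r|\,du\le4\beta r\int_0^1u(1-u)^r\,du\le\frac{4\beta}{r+2}.
$$

On the other hand, since $r$ is odd,

$$
\int_0^1e^{i\pi u}(1-2u)^r\,du=\int_0^1w^r\sin\frac{\pi w}{2}\,dw\ge\frac1{r+2}.
$$

Therefore $|\Gamma_1(\zeta_0)|\ge M_0^r/(2r+4)$. This contradicts (11), because $r\le\pi\sqrt n$ and $h\ge n/\log^3n$. ∎

**Proof of Theorem 2(b).**

*Step 1. Envelopes of all low powers.* Under sample-and-hold interpolation,

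$$
\int f_{\mathbf z}^rQ\,dt=\sum_{j=0}^{n-2}z_j^r\int_j^{j+1}Q\,dt,
$$

and $z_{n-1}^r$ is a readout of depth $r$. By Lemma 1(d), $\sum_jP(j)z_j^r$ is therefore a readout whenever $r+\deg P<\eta$. It is bounded on $\mathcal B$ by $\|(P(j))_j\|$.

For each $1\le r\le3\sqrt n$, Lemma 4 now gives an envelope $A_r$ of the vector $(z_j^r-(z'_j)^r)_j$. It satisfies $|A_r(\zeta)|\le2e^{\beta|\operatorname{Im}\zeta|}$.

*Step 2. An identity in the strip.* All real numbers $p,q$ satisfy

$$
(p-q)^4-4(p-q)(p^3-q^3)+3(p^2-q^2)^2=0 .
$$

For $r\le\sqrt n$, put $E_r=A_r^4-4A_rA_{3r}+3A_{2r}^2$. Taking $p=z_j^r$ and $q=(z_j')^r$ shows that the integer samples of $E_r$ have $\ell^2$ norm $O(e^{-\Lambda})$. The function $E_r$ is square integrable with bandwidth at most $4\beta<\pi$, so its $L^2$ norm equals that of its samples. Hence $|E_r|=O(e^{4\beta Y-\Lambda})$ on the line $\operatorname{Im}\zeta=Y$, and in particular $|E_r|\le1$ there.

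*Step 3. Growth in $r$.* Fix $\zeta$ on this line, and suppose $|A_1(\zeta)|=3\gamma$ with $\gamma\ge1$. If $r\le\sqrt n$ and $a=|A_r(\zeta)|\ge3\gamma^r$, then

$$
|A_{2r}(\zeta)|\ge3\gamma^{2r}\qquad\text{or}\qquad|A_{3r}(\zeta)|\ge3\gamma^{3r}.
$$

Otherwise, $|E_r(\zeta)|\le1$ would give $a^4\le\frac49a^4+\frac13a^4+1$, which is false for $a\ge3$.

Starting from $r=1$ and iterating, we reach some $r\in[\sqrt n,3\sqrt n]$ with $3\gamma^r\le2e^{\beta Y}$. Thus, on the whole line,

$$
|A_1|\le3e^{\beta Y/\sqrt n}\le e^{Y/\sqrt n}.
$$

This contradicts Lemma 5(b) for $\mathbf y=\mathbf z-\mathbf z'$. ∎
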